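# Observational Overfitting in Infinite-Horizon LQR with Independent Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent overfits observationally when it relies on features that track the state on its training levels but not on new ones. Song et al. (2019) computed the resulting error of gradient descent for a convex one-step linear quadratic regulator (LQR), trained on a limited number of mutually orthogonal levels. We treat independent levels, any number of them, and the non-convex infinite-horizon LQR. We identify the limit of gradient descent, find its exact distribution, and compute its generalization gap with the sharp leading constant. For the one-step problem the result holds at every sample size and initialization scale. For the infinite-horizon problem, convergence holds from every stabilizing initialization up to the interpolation threshold. Beyond the threshold it holds from small random initializations, once the number of levels exceeds a constant. The results also show that non-convexity does not lead gradient descent to worse optima as the noise dimension grows.

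## 1 Introduction

Generalization in reinforcement learning (RL) is often measured by training on finitely many levels and testing on new ones. Song et al. (2019) isolated one source of failure by fixing the dynamics and varying only the observation. In their linear model, a state $x\in\mathbb R^n$ is shown through a fixed signal $W_cx$ and a level-dependent distractor $Wx\in\mathbb R^p$.

Their main theorem concerns the one-step LQR. Gradient descent on $m$ levels, started from independent $\mathcal N(0,\psi^2)$ weights, has expected test cost

$$
\frac{n}{2(m+1)^2}\Big(1+\frac{mn}{p}\Big)+\frac{\psi^2n^2}{2}\Big(\frac{m+2}{m+1}-\frac{m^2}{m+1}\frac np\Big). \tag{1}
$$

The theorem has three restrictions. The training levels are mutually orthogonal, so they are not an independent sample from the test distribution. There are at most $p/n$ of them. Finally, the cost is a convex quadratic. In infinite-horizon experiments, Song et al. saw the gap grow roughly like $\sqrt p$, and suggested that non-convexity steers gradient descent to worse optima.

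We make the following contributions:

1. We prove that gradient descent on the non-convex training cost converges to the global minimizer nearest its initialization. If $p\ge(m-1)n$, every initialization with finite cost is allowed. For more levels we give a high-probability guarantee (Theorem 1).
2. We find the exact law of this minimizer for independent levels (Theorem 2), and its generalization gap (Theorem 3). In the one-step case, uniformly in $m$ and $\psi$, formula (1) is replaced by
$$
\big(1+O(n/p)\big)\Big(1-\frac{(m-1)n}{p}\Big)_+\left[\frac{n}{2(m+1)^2}+\frac{\psi^2n^2}{2}\,\frac{m+2}{m+1}\right]. \tag{2}
$$
3. We determine the behavior of the infinite-horizon gap as $p\to\infty$ (Theorem 4), and identify the part of the error that extra linear layers can change (Proposition 1).

Section 2 gives the motivation, earlier work and setup. Section 3 states the results. The proofs are in the Appendix.

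## 2 Motivation and Related Work

Consider a noise feature $y^\top Wx$. If $W_i^\top y$ is the same for all training levels $W_i$, this feature is indistinguishable during training from a signal feature. Gradient descent has no reason to prefer the signal, although the noise feature fails on a new level. Observational overfitting in the linear model comes from exactly these vectors $y$.

Fazel et al. (2018) proved global convergence of policy gradient for a single LQR. For several systems, Fujinami et al. (2025) prove convergence under a bound on the heterogeneity of the dynamics, together with an $O(m^{-1/2})$ bound on the excess cost. Toso et al. (2026) give performance and generalization bounds for partially observed multitask control. Razin et al. (2024) study the implicit bias of policy gradient with respect to unseen initial states. These works address other models, and to our knowledge (1) has remained the sharpest result for this one.

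### 2.1 What Does Independence Change?

The spurious vectors $y$ form the orthogonal complement of the columns of all differences $W_i-W_1$. Their strength is measured by the projection of $W_1$ onto this complement. For orthogonal levels, the projection is the average of the $W_i$, and its Gram matrix is $I/m$. For independent levels it is random, and it vanishes once the differences span $\mathbb R^p$.

When $n=1$, the length of the projection is the distance from the origin to the affine hull of random points on a sphere. Its square has a Beta law (Ruben and Miles, 1980; Grote et al., 2019, Theorem 2.7(d)). We prove a matrix version by the same Blaschke–Petkantschin strategy, using the polar decomposition as in Forrester (2017).

Several other ingredients have counterparts in supervised learning. Gradient descent selects the nearest interpolant because its updates stay in the span of the data (Gunasekar et al., 2018; Oymak and Soltanolkotabi, 2019). The linear factor in (2) resembles the bias of ridgeless regression (Hastie et al., 2022). Our proposition on depth uses the frozen component of the first layer, as in Chatterji and Long (2023). The split of the error into a minimum-norm term and an initialization term is that of Song et al.

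### 2.2 Notation

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. Let $O(p,n)=\{W\in\mathbb R^{p\times n}:W^\top W=I\}$ and $O(p)=O(p,p)$. Throughout, $p>n$, $m\ge1$, and

$$
d=\big(p-(m-1)n\big)_+,\qquad \theta=\frac dp,\qquad \gamma=\frac np,\qquad N=mp-(m-1)(n+1).
$$

### 2.3 Setup

Let $J(P)\in[0,\infty]$ be the cost of the state feedback $P\in\mathbb R^{k\times n}$ minus the optimal cost. We use only two properties.

- **(A1)** The set $\{J<\infty\}$ is open, $J$ is smooth on it, and the sublevel sets of $J$ are compact.
- **(A2)** The minimizer $P_\star$ is the only stationary point, and $J(P_\star+\Delta)=q(\Delta)+O(\|\Delta\|^3)$ as $\Delta\to0$. Here $q(\Delta)=\operatorname{tr}(\Delta^\top H\Delta\Sigma)$ with $H,\Sigma\succ0$.

The *one-step LQR* has $J(P)=\frac12\|I+P\|^2$, so $P_\star=-I$, $H=I/2$ and $\Sigma=I$.

The *infinite-horizon LQR* has $x_{t+1}=(A+BP)x_t$ and cost $\mathbb E\sum_t x_t^\top(Q+P^\top RP)x_t$, with $(A,B)$ stabilizable and $Q,R,\mathbb E x_0x_0^\top\succ0$. Property (A1) and uniqueness of the stationary point are known (Fazel et al., 2018; Bu et al., 2019). Let $X_\star$ be the Riccati solution, $H=R+B^\top X_\star B$, and $\Sigma_P=\mathbb E\sum_tx_tx_t^\top$. Completing the square gives $J(P_\star+\Delta)=\operatorname{tr}(\Delta^\top H\Delta\Sigma_{P_\star+\Delta})$ for stabilizing gains. So (A2) holds with $\Sigma=\Sigma_{P_\star}$.

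The training levels $W_1,\dots,W_m$ and the test level $W$ are independent and uniform on $O(p,n)$. An orthogonal change of observation coordinates lets us take $W_c=I$. For a policy $K\in\mathbb R^{k\times(n+p)}$, put

$$
V_i=\begin{bmatrix}I\\W_i\end{bmatrix},\quad V=\begin{bmatrix}I\\W\end{bmatrix},\qquad C_m(K)=\frac1m\sum_{i=1}^mJ(KV_i),\qquad C(K)=\mathbb E_WJ(KV).
$$

Both costs vanish at $K_\star=[P_\star\ \ 0]$. We run

$$
K_{t+1}=K_t-\eta\nabla C_m(K_t),\qquad K_0=[P_0\ \ 0]+\psi G,
$$

where $J(P_0)<\infty$ and $G$ is an independent standard Gaussian matrix. Song et al. take $P_0=0$. The letter $c$ denotes constants that depend only on $J$ and $P_0$, and not on $m,p,\psi$.

Let $Z=[V_1\cdots V_m]$. Let $\Pi$ be the orthogonal projector onto $\ker Z^\top$, and let $T$ be its upper left $n\times n$ block. The global minimizers of $C_m$ are the solutions of $KZ=K_\star Z$. The one nearest to $K_0$ is

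$$
K_\infty=K_\star+(K_0-K_\star)\Pi. \tag{3}
$$

We take (3) as a definition. Since $C_m(K_\infty)=0$, the test cost of $K_\infty$ is also its generalization gap.

## 3 Results

### 3.1 Gradient Dynamics

**Theorem 1.**

*(a) Suppose that $p\ge(m-1)n$, or that $J$ is convex. For almost every training set and every $K_0$ with $C_m(K_0)<\infty$, gradient descent converges to $K_\infty$ for all sufficiently small $\eta>0$.*

*(b) There is a constant $c$ with the following property. Let $\delta\in(0,1)$ and $\ell=\log(12mkn/\delta)$, and suppose that*

$$
m\ge c\log(3/\delta),\qquad 0<\eta\le1/c,\qquad \psi^4\ell(p+\ell)\le1/c.
$$

*Then, with probability at least $1-\delta$, all iterates have finite training cost and converge to $K_\infty$.*

Part (b) needs no relation between $m$ and $p$, and $P_0$ need not be close to $P_\star$. It allows $\psi$ of order $p^{-1/4}$ up to logarithms, well above the usual scale $p^{-1/2}$. For fixed $J,P_0,\delta$, the two parts together cover all but finitely many pairs $(m,p)$.

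### 3.2 Finite Sample Generalization Gap

By (3), the law of the learned policy is determined by that of $\Pi$.

**Theorem 2.** *Almost surely $\operatorname{rank}\Pi=d$. In particular, $K_\infty=K_\star$ if $(m-1)n\ge p$. If $d\ge1$, then $\Pi$ is distributed as the orthogonal projector onto the columns of*

$$
\begin{bmatrix}-U^\top\\ \Phi\end{bmatrix},
$$

*where $U$ is the upper left $d\times n$ block of a uniform element of $O(N)$, and $\Phi$ is independent of $U$ and uniform on $O(p,d)$. Hence $T$ is distributed as $S(I+S)^{-1}$, where $S=U^\top U$.*

Thus $S$ has the matrix Beta law with parameters $d/2$ and $(m-1)(p-1)/2$. To state the gap, put

$$
D=P_0-P_\star,\qquad M=D^\top HD,\qquad t_j=\tfrac1n\mathbb E\operatorname{tr}T^j,\qquad \Sigma_\theta=\theta\Sigma+(1-\theta)\tfrac{\operatorname{tr}\Sigma}{n}I.
$$

**Theorem 3.** *Let $\Delta=K_\infty V-P_\star$. The following hold for all $m\ge1$, $p>n$ and $\psi\ge0$.*

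*(a) We have the identity*

$$
\mathbb Eq(\Delta)=\underbrace{\mathbb E\operatorname{tr}(TMT\Sigma)+\frac{t_1-t_2}{p}\operatorname{tr}M\operatorname{tr}\Sigma}_{=:E_1}+\underbrace{\psi^2\big(\theta+(1-\gamma)t_1\big)\operatorname{tr}H\operatorname{tr}\Sigma}_{=:E_2}.
$$

*(b) Let $\kappa$ be the condition number of $\Sigma$. Then $E_j=(1+O(\kappa\gamma))\bar E_j$, with an absolute implied constant, where*

$$
\bar E_1=\frac{\theta\operatorname{tr}(M\Sigma_\theta)}{(m+1)^2},\qquad \bar E_2=\psi^2\theta\,\frac{m+2}{m+1}\operatorname{tr}H\operatorname{tr}\Sigma.
$$

*(c) Let $\bar E=\bar E_1+\bar E_2$. For every event $\mathcal F$, such as the event that gradient descent converges to $K_\infty$,*

$$
\Big|\mathbb E\big[\mathbf 1_{\mathcal F}\min\{J(K_\infty V),1\}\big]-(E_1+E_2)\Big|\le c\bar E\big(\bar E^{1/2}+\mathbb P(\mathcal F^c)^{1/2}\big).
$$

We truncate in (c) because any positive probability of an unstable test gain makes the expected infinite-horizon cost infinite. Since $\bar E^{1/2}\le c(m^{-1}+\psi)$, parts (b) and (c) give the leading constant for the non-convex problem.

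In the one-step problem, $J$ is convex and $J(P_\star+\Delta)=q(\Delta)$. No truncation or condition on $\psi$ is then needed.

**Corollary 1.** *For the one-step LQR with $P_0=0$ and any number of independent levels, gradient descent with a sufficiently small step converges to $K_\infty$, and*

$$
\mathbb EC(K_\infty)=\frac n2\big((1-\gamma)t_2+\gamma t_1\big)+\frac{\psi^2n^2}{2}\big(\theta+(1-\gamma)t_1\big). \tag{4}
$$

*This equals (2), with an absolute implied constant.*

Orthogonal levels have $T=I/(m+1)$, and substituting $t_j=(m+1)^{-j}$ in (4) recovers (1). The two sampling models behave differently. The first term of (1) decreases with $p$, whereas the leading expression in (2) increases with $p$. At $m=p/n$, the first term of (1) is about $2m$ times its counterpart for independent levels, when $m$ is large.

### 3.3 Does Non-Convexity Amplify the Noise Dimension?

For $p\ge(m-1)n$, Theorem 1(a) shows that gradient descent on the LQR has the same limit as gradient descent with the convex base cost $\|P-P_\star\|^2$. It therefore does not reach a worse optimum. The next theorem describes the untruncated test cost of this limit.

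**Theorem 4.** *Fix $m$, and let $p\to\infty$ with $\psi\sqrt p\to\sigma\in[0,\infty)$. Define*

$$
\bar P=\frac{mP_\star+P_0}{m+1},\qquad \Lambda=\frac{m}{(m+1)^2}DD^\top+\sigma^2I,\qquad \mathcal B=\{\bar P+\Lambda^{1/2}Y:\|Y\|_{\rm op}\le1\}.
$$

*Then $C_m(K_0)<\infty$ with probability tending to one, and:*

1. *If $J$ is finite on $\mathcal B$, then $C(K_\infty)\to J(\bar P)$ in probability.*
2. *If $\mathcal B$ meets the interior of $\{J=\infty\}$, then $\mathbb P(C(K_\infty)=\infty)\to1$.*

*The same holds if $\psi G$ is replaced by $\sigma$ times a uniform matrix with orthonormal rows.*

For the LQR, the two cases occur when the largest spectral radius of $A+BP$ over $P\in\mathcal B$ is below or above one, respectively. Away from the borderline, the gap saturates or is infinite, so growth like $\sqrt p$ cannot persist. The last sentence of the theorem covers the scaled orthogonal initialization in the experiments of Song et al.

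### 3.4 Overparametrization

Now let $K=K^{(j)}\cdots K^{(1)}$, and train all layers by gradient descent with a fixed step. Initialize $K^{(1)}=\psi G$, with $G$ standard Gaussian and independent of the other layers and the levels. Let $\mathcal F$ be the event that the layers converge to a point of zero training cost. On $\mathcal F$, let $K$ denote the limiting policy and $F$ the limit of $K^{(j)}\cdots K^{(2)}$. Take $M=P_\star^\top HP_\star$.

**Proposition 1.** *Conditionally on $\mathcal F$, $F$ and the training levels, the mean of $q(KV-P_\star)$ is*

$$
\operatorname{tr}(TMT\Sigma)+\frac{\operatorname{tr}\Sigma}{p}\operatorname{tr}\big(M(T-T^2)\big)+\psi^2\operatorname{tr}(F^\top HF)\Big(\operatorname{tr}(T\Sigma)+\frac{\operatorname{tr}\Sigma}{p}(d-\operatorname{tr}T)\Big). \tag{5}
$$

Depth and width enter (5) only through $\operatorname{tr}(F^\top HF)$. They rescale the initialization error and leave the minimum-norm error unchanged. We do not prove here that $\mathcal F$ occurs.

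## 4 Conclusion

We have described observational overfitting in linear quadratic control through three facts:

1. Under the conditions of Theorem 1, gradient descent projects its initialization onto the interpolating policies, even for a non-convex cost.
2. For independent levels, this projection is governed by a matrix Beta law.
3. To leading order, the gap has the factor $(1-(m-1)n/p)_+$, and its minimum-norm part has a further factor $(m+1)^{-2}$.

Beyond the interpolation threshold, our non-convex guarantee needs enough levels and a small initialization. We do not know whether these conditions can be removed. Time-dependent observation maps and nonlinear policies are further open directions.

## A.1 Standard Facts and Smoothness Bounds

We use two classical facts about random matrices.

- **(F1)** For $a\ge b$, write $X\in\mathbb R^{a\times b}$ as $O\Gamma^{1/2}$, with $O\in O(a,b)$ and $\Gamma=X^\top X$. Then $dX$ is a constant multiple of $\det(\Gamma)^{(a-b-1)/2}\,d\Gamma\,dO$, where $dO$ is the uniform law (Forrester, 2017, Proposition 1).
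- **(F2)** For $N\ge a+b$, the upper left $a\times b$ block of a uniform element of $O(N)$ has density proportional to $\det(I-U^\top U)^{(N-a-b-1)/2}$ on $\{\|U\|_{\rm op}<1\}$ (Eaton, 1989, Chapter 7).

We also use the usual descent estimate. Suppose that $f$ satisfies (A1) on an affine space, and let $\Omega$ be a sublevel set. Choose $r>0$ so that $f$ is finite on the closed $r$-neighborhood of $\Omega$, and let $L$ bound the first two derivatives there. For $\eta\le\min\{1,r\}/L$, a gradient step from $x\in\Omega$ stays in this neighborhood. Taylor's theorem gives

$$
f(x-\eta\nabla f(x))\le f(x)-\tfrac\eta2\|\nabla f(x)\|^2. \tag{6}
$$

Hence the iterates remain in $\Omega$, and all their limit points are stationary.

## A.2 Proof of Theorem 2

Put $\rho=(m-1)n$. For a tuple $X=(X_1,\dots,X_m)$, let $\mathsf B(X)=[X_2-X_1\ \cdots\ X_m-X_1]$. Write $\mathbf W=(W_1,\dots,W_m)$. A vector $(x,y)$ lies in $\ker Z^\top$ exactly when

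$$
\mathsf B(\mathbf W)^\top y=0\quad\text{and}\quad x=-W_1^\top y. \tag{7}
$$

**Proposition 2.** *Almost surely $\mathsf B(\mathbf W)$ has rank $\min\{p,\rho\}$. Consequently $\operatorname{rank}\Pi=d$, and $Z$ has full column rank if $p\ge\rho$.*

*Proof.* The first claim is trivial for $m=1$. Otherwise choose $W_2,\dots,W_m$ whose columns span a space of dimension $\min\{p,\rho\}$, and set $W_1=-W_2$. The columns of $\mathsf B(\mathbf W)$ span the same space, so some maximal minor is not identically zero. Since $p>n$, the manifold $O(p,n)^m$ is connected and real analytic. That minor therefore vanishes only on a null set. The other claims follow from (7) and $\operatorname{rank}Z=n+p-d$. ∎

Assume from now on that $d\ge1$. Define $S(X)=X_1^\top\mathsf P_XX_1$, where $\mathsf P_X$ is the orthogonal projector onto $\ker\mathsf B(X)^\top$. This function is invariant under a common rotation of the $X_i$. It is continuous wherever $\mathsf B(X)$ has full column rank.

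**Proposition 3.** *$S(\mathbf W)$ is distributed as $U^\top U$, where $U$ is the upper left $d\times n$ block of a uniform element of $O(N)$.*

*Proof.* For $m=1$ both matrices equal $I$. Let $m\ge2$.

First, $S(\mathbf W)\prec I$ almost surely. To see this, suppose that $x^\top S(\mathbf W)x=\|x\|^2$. The vectors $W_ix$ have length $\|x\|$ and share a projection of the same length, so they are all equal. Then $(W_2-W_1)x=0$, and Proposition 2 gives $x=0$.

Let $\varphi\ge0$ be a continuous function on symmetric matrices, with compact support in $\{S\prec I\}$. Let $\chi_\epsilon$ be the uniform probability density on the $\epsilon$-ball about zero in the symmetric matrices. We compute the limit of

$$
I_\epsilon=\int_{(\mathbb R^{p\times n})^m}\varphi(S(X))\prod_{i=1}^m\chi_\epsilon(X_i^\top X_i-I)\,dX
$$

in two ways. The constants below do not depend on $\varphi$ or $\epsilon$.

Apply (F1) to each $X_i$. Since $S$ is continuous at almost every $\mathbf W$, dominated convergence gives $I_\epsilon\to\alpha_1\mathbb E\varphi(S(\mathbf W))$ with $\alpha_1>0$.

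For the second computation, change variables to $(X_1,\mathsf B)$. Integrating out $X_1$ leaves a function $g(\mathsf B)$ that is invariant under left multiplication by $O(p)$. Applying (F1) in sizes $p\times\rho$ and $\rho\times\rho$ gives

$$
\int_{\mathbb R^{p\times\rho}}g(\mathsf B)\,d\mathsf B=\alpha_2\int_{\mathbb R^{\rho\times\rho}}g\Big(\begin{bmatrix}\mathsf B'\\0\end{bmatrix}\Big)|\det\mathsf B'|^{d}\,d\mathsf B'.
$$

When $\mathsf B$ has this form, all the $X_i$ have the same last $d$ rows $U$, and $S(X)=U^\top U$. Writing $X_i'$ for their first $\rho$ rows, we obtain

$$
I_\epsilon=\alpha_2\int\varphi(U^\top U)\int|\det\mathsf B(X')|^d\prod_{i=1}^m\chi_\epsilon\big(X_i'^\top X_i'-\Gamma\big)\,dX'\,dU,\qquad \Gamma=I-U^\top U.
$$

On the support of the integrand, $\Gamma$ ranges over a compact set of positive definite matrices. Apply (F1) to each $X_i'$, which is possible because $\rho\ge n$. For $O_1,\dots,O_m\in O(\rho,n)$ we have

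$$
|\det\mathsf B(O_1\Gamma^{1/2},\dots,O_m\Gamma^{1/2})|=|\det\mathsf B(O_1,\dots,O_m)|\,\det(\Gamma)^{(m-1)/2}.
$$

So the inner integral converges uniformly to a constant times $\det(\Gamma)^{e/2}$, where

$$
e=m(\rho-n-1)+(m-1)d=(m-1)(p-1)-n-1=N-d-n-1.
$$

Since $N-d=(m-1)(p-1)\ge n$, fact (F2) applies. The two laws in the proposition are thus proportional on $\{S\prec I\}$. Both give this set probability one, so they coincide. ∎

To finish the proof of Theorem 2, choose $\Phi$ uniformly among the orthonormal bases of $\ker\mathsf B(\mathbf W)^\top$, and set $U=\Phi^\top W_1$. By (7), $\Pi$ projects onto the columns of the matrix displayed in the theorem.

The law of $U$ is invariant under left multiplication by $O(d)$. It is therefore determined by the law of $U^\top U=S(\mathbf W)$, which Proposition 3 identifies. Rotating all levels by $O\in O(p)$ sends $(U,\Phi)$ to $(U,O\Phi)$ and preserves the joint law. So $\Phi$ is uniform and independent of $U$. Finally,

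$$
T=U^\top(I+UU^\top)^{-1}U=S(I+S)^{-1}.\qquad ∎
$$

## A.3 Proof of Theorem 1

### A.3.1 Part (a)

The gradient is

$$
\nabla C_m(K)=\tfrac1m\big[\nabla J(KV_1)\ \cdots\ \nabla J(KV_m)\big]Z^\top.
$$

It is tangent to the affine space $\{K:K\Pi=K_0\Pi\}$. The map $K\mapsto KZ$ is injective on this space, and $J(KV_i)\le mC_m(K)$. Hence the restriction of $C_m$ satisfies (A1). By (6), for small $\eta$ the iterates are bounded and all their limit points are stationary.

If $p\ge(m-1)n$, then $Z$ has full column rank. Stationarity then forces $\nabla J(KV_i)=0$, and thus $KV_i=P_\star$, for every $i$. If $J$ is convex, stationary points are global minimizers, and the same conclusion holds. The only point of the affine space with $KZ=K_\star Z$ is $K_\infty$. ∎

### A.3.2 Part (b)

Past the threshold, nonzero gradients from different levels can cancel. We show that the gains of all levels enter a ball on which $J$ is convex, and that none of them leaves it.

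Let $\Omega=\{J\le J(P_0)\}$. Choose $r,\mu>0$ and $L\ge\mu$ such that:

- $J$ is finite on the closed $r$-neighborhood of $\Omega$, with its first three derivatives bounded by $L$;
- $\nabla^2J(P)\succeq\mu I$ whenever $\|P-P_\star\|\le r$.

Take $\eta\le\min\{1,\ r/L,\ \mu/(4L^2)\}$.

We use two comparison sequences. The first is gradient descent on the base problem, $P_{t+1}=P_t-\eta\nabla J(P_t)$. For some $\nu>0$, the inequalities $\|\nabla J\|^2\ge\nu J$ and $J(P)\ge\nu\|P-P_\star\|^2$ hold on $\Omega$. They follow from strong convexity near $P_\star$, and from (A2) and compactness elsewhere. By (6), $J(P_t)\le e^{-\nu\eta t/2}J(P_0)$. So there is $\tau>0$, depending only on $J$ and $P_0$, such that

$$
\|P_{t_0}-P_\star\|\le r/16,\qquad t_0=\lceil\tau/\eta\rceil. \tag{8}
$$

The second sequence is the linearized evolution of the initial noise. With $\mathcal H=\nabla^2J(P_\star)$, set

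$$
\mathcal AY=\frac1m\sum_i\mathcal H(YV_i)V_i^\top,\qquad Y_t=(I-\eta\mathcal A)^t(\psi G).
$$

Since $V_i^\top V_i=2I$, the operator $\mathcal A$ is self-adjoint with $0\preceq\eta\mathcal A\preceq I$. Hence $\|Y_{t+1}\|^2\le\|Y_t\|^2-\eta\langle Y_t,\mathcal AY_t\rangle$. Summing gives

$$
\frac\eta m\sum_{t\ge0}\sum_i\|Y_tV_i\|^2\le\frac{\|Y_0\|^2}{\mu}. \tag{9}
$$

**Proposition 4.** *With probability at least $1-\delta/3$, we have $\sup_{t,i}\|Y_tV_i\|\le\beta:=2\psi\sqrt{kn\ell}$.*

*Proof.* Condition on the levels. Each entry of $Y_tV_i$ equals $\psi\langle G,(I-\eta\mathcal A)^tE\rangle$ for a fixed matrix $E$ with $\|E\|^2=2$. Take an orthonormal eigenbasis of $\mathcal A$, ordered by increasing eigenvalues $\lambda_j$. The entry becomes $\psi\sum_j(1-\eta\lambda_j)^tg_je_j$, where the $g_j$ are independent standard Gaussians and $\sum_j e_j^2=2$.

For every $t$, the weights $(1-\eta\lambda_j)^t$ lie in $[0,1]$ and are nonincreasing in $j$. Summation by parts bounds the absolute value of the entry by $\psi\max_a|\sum_{j\le a}g_je_j|$, simultaneously for all $t$. By Lévy's maximal inequality, this exceeds $2\psi\sqrt\ell$ with probability at most

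$$
2\,\mathbb P\big(|\mathcal N(0,2)|>2\sqrt\ell\big)\le4e^{-\ell}.
$$

A union bound over the $mkn$ entries completes the proof. ∎

Let $\bar W=\frac1m\sum_iW_i$, so that $\mathbb E\|\bar W\|^2=n/m$. By Gaussian concentration and the bounded differences inequality, each of

$$
\|G\|\le\sqrt{k(n+p)}+\sqrt{2\ell},\qquad \|\bar W\|\le\sqrt{n/m}\,\big(1+\sqrt{2\log(3/\delta)}\big)
$$

holds with probability at least $1-\delta/3$. Put

$$
\epsilon=\min\Big\{\frac{r}{32}e^{-2L(\tau+1)},\ \frac{\mu r}{4L}\Big\}.
$$

If the constant $c$ in the theorem is large enough, then on the intersection of the three events,

$$
\beta\le\epsilon,\qquad \beta\|Y_0\|\le\epsilon,\qquad \|\bar W\|\le\epsilon. \tag{10}
$$

The rest of the proof is deterministic.

**Entering the ball.** Let $X_t=K_t-[P_t\ \ 0]-Y_t$. Then $X_0=0$ and

$$
X_{t+1}=X_t-\frac\eta m\sum_i\big[\nabla J(K_tV_i)-\nabla J(P_t)-\mathcal H(Y_tV_i)\big]V_i^\top-\eta\nabla J(P_t)[0\ \ \bar W^\top].
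$$

As long as $\|X_t\|\le r/16$, we have $\|K_tV_i-P_t\|\le\sqrt2\|X_t\|+\epsilon\le r$. The training cost is then finite, and

$$
\|X_{t+1}\|\le(1+2\eta L)\|X_t\|+4\eta L\epsilon.
$$

By induction, $\|X_t\|\le2\epsilon\big((1+2\eta L)^t-1\big)\le r/16$ for all $t\le t_0$.

**Staying in the ball.** Let $\Xi_t=K_t-K_\star-Y_t$. By (8), $\|\Xi_{t_0}\|\le r/8$. We prove by induction that $\|\Xi_t\|\le r/2$ for all $t\ge t_0$.

Suppose that this holds up to time $t$, and put $x_i=\Xi_tV_i$ and $y_i=Y_tV_i$. Both $P_\star+y_i$ and $K_tV_i=P_\star+x_i+y_i$ lie within distance $r$ of $P_\star$. Define

$$
g_i=\nabla J(P_\star+x_i+y_i)-\nabla J(P_\star+y_i),\qquad e_i=\nabla J(P_\star+y_i)-\mathcal Hy_i.
$$

They satisfy

$$
\langle g_i,x_i\rangle\ge\mu\|x_i\|^2,\qquad \|g_i\|\le L\|x_i\|,\qquad \|e_i\|\le L\|y_i\|^2\le L\beta\|y_i\|.
$$

Since $\Xi_{t+1}=\Xi_t-\frac\eta m\sum_i(g_i+e_i)V_i^\top$, we get

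$$
\begin{aligned}
\|\Xi_{t+1}\|^2-\|\Xi_t\|^2&\le\frac\eta m\sum_i\Big[-2\mu\|x_i\|^2+2\|e_i\|\|x_i\|+4\eta L^2\|x_i\|^2+4\eta\|e_i\|^2\Big]\\
&\le\frac{2\eta}{\mu m}\sum_i\|e_i\|^2.
\end{aligned}
$$

The last step uses $2\|e_i\|\|x_i\|\le\mu\|x_i\|^2+\|e_i\|^2/\mu$, together with $4\eta L^2\le\mu$ and $4\eta\le1/\mu$. Summing from $t_0$ and applying (9) and (10) gives

$$
\|\Xi_{t+1}\|^2\le\frac{r^2}{64}+\frac{2L^2\beta^2\|Y_0\|^2}{\mu^2}\le\frac{r^2}{64}+\frac{r^2}{8}<\frac{r^2}4.
$$

This completes the induction.

**Convergence.** For $t\ge t_0$, the iterates are bounded and lie in the closed convex set $\{K:\max_i\|KV_i-P_\star\|\le r\}$. On this set $C_m$ is convex, with Hessian at most $2L$. So (6) holds along the iterates, and every limit point is stationary. The set contains $K_\star$, so convexity forces each limit point to have zero training cost. Each limit point also satisfies $K\Pi=K_0\Pi$, and therefore equals $K_\infty$. ∎

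## A.4 Proof of Theorem 3

If $d=0$, all the error terms vanish. Assume that $d\ge1$. Write $\Pi_{12}$ and $\Pi_{22}$ for the upper right and lower right blocks of $\Pi$. Since $\Pi$ is a projector of rank $d$,

$$
\Pi_{12}\Pi_{12}^\top=T-T^2,\qquad \operatorname{tr}\Pi_{22}=d-\operatorname{tr}T.
$$

By (3),

$$
\Delta=DT+D\Pi_{12}W+\psi G\Pi V. \tag{11}
$$

**Part (a).** Condition on the training levels. The cross terms of $q(\Delta)$ have mean zero, because $G$ and $W$ are independent and centered. Moreover, $\mathbb E[W\Sigma W^\top]=\frac{\operatorname{tr}\Sigma}{p}I$ and $\mathbb E[G^\top HG]=(\operatorname{tr}H)I$. The three terms of (11) therefore contribute the three terms of (5), with $M=D^\top HD$ and $F=I$. The law of $T$ is invariant under orthogonal conjugation, so $\mathbb ET^j=t_jI$. Averaging over the levels proves (a).

**Part (b).** By Theorem 2, $S$ is distributed as the upper left block of a uniformly random rank-$d$ projector $\mathsf P$ in $\mathbb R^N$. Put $s=d/N$. The entry $\mathsf P_{11}$ has law $\mathrm{Beta}(d/2,(N-d)/2)$, interpreted as the constant one when $m=1$. This and the identity $\sum_j\mathsf P_{1j}^2=\mathsf P_{11}$ give

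$$
\mathbb E\mathsf P_{11}=s,\qquad \operatorname{Var}\mathsf P_{11}=\frac{2s(1-s)}{N+2},\qquad \mathbb E\mathsf P_{12}^2=\frac{Ns(1-s)}{(N-1)(N+2)}.
$$

A uniformly chosen eigenvalue $\lambda$ of $S$ thus has mean $s$ and variance

$$
v=\tfrac1n\mathbb E\operatorname{tr}(S-sI)^2\le(n+1)s/N.
$$

Let $h(x)=x/(1+x)$, so that $t_j=\mathbb Eh(\lambda)^j$. On $[0,1]$ we have $|h'|\le1$, $|h''|\le2$ and $|(h^2)''|\le2$. Hence

$$
|t_j-h(s)^j|\le v\quad(j=1,2),\qquad t_2-t_1^2\le v.
$$

Put $u=\theta/(m+1)$ and $w=\theta/(m+1)^2$. Since $(m-1)\gamma=1-\theta$,

$$
u^2=\theta w,\qquad \gamma u=(1-\theta+2\gamma)w\le3w. \tag{12}
$$

We also have $N=d+(m-1)(p-1)\ge(m+1)p/6$. It follows that

$$
s\le6u,\qquad v\le72\gamma w,\qquad 0\le\frac{h(s)}u-1=\frac{(m-1)(2n+1)}{d+N}\le18\gamma.
$$

Combining these estimates gives, with absolute implied constants,

$$
t_1=u+O(\gamma u),\qquad t_1^2=\theta w+O(\gamma w),\qquad \gamma(t_1-t_2)=(1-\theta)w+O(\gamma w). \tag{13}
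$$

The first estimate proves the claim for $E_2$. For $E_1$, write $T=t_1I+\widetilde T$. Then $\mathbb E\widetilde T=0$ and $\mathbb E\widetilde T^2\preceq vI$, so

$$
0\le\mathbb E\operatorname{tr}(TMT\Sigma)-t_1^2\operatorname{tr}(M\Sigma)\le v\|\Sigma\|_{\rm op}\operatorname{tr}M.
$$

With (13), this yields $E_1=w\operatorname{tr}(M\Sigma_\theta)+O(\gamma w\|\Sigma\|_{\rm op}\operatorname{tr}M)$. The claim follows because $\operatorname{tr}(M\Sigma_\theta)\ge\lambda_{\min}(\Sigma)\operatorname{tr}M$.

**Part (c).** Write $\|X\|_{L^4}=(\mathbb E\|X\|^4)^{1/4}$. For a fixed matrix $Y$ of compatible size, Minkowski's inequality and the fourth moments of spherical and Gaussian coordinates give

$$
\|YW\|_{L^4}\le3^{1/4}\sqrt\gamma\,\|Y\|,\qquad \|GY\|_{L^4}\le3^{1/4}\sqrt k\,\|Y\|.
$$

Since $d\ge1$, we have $\mathbb E\mathsf P_{11}^j=\prod_{i=0}^{j-1}\frac{d+2i}{N+2i}\le(2j-1)!!\,s^j$. As $T\preceq S$, it follows that $\mathbb E(\operatorname{tr}T)^j\le cu^j$ for $j\le4$.

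Now $\|T\|\le\operatorname{tr}T$, $\|\Pi_{12}\|^2\le\operatorname{tr}T$ and $\|\Pi\|^2=d$. The first $n$ columns of $\Pi$ have squared norm $\operatorname{tr}T$. Using (11) and (12), we obtain

$$
\|\Delta\|_{L^4}\le c\|D\|\big(u+\sqrt{\gamma u}\big)+c\psi\big(\sqrt u+\sqrt{\gamma d}\big)\le c\big(\|D\|\sqrt w+\psi\sqrt\theta\big)\le c\bar E^{1/2}.
$$

For every $\Delta$,

$$
\big|\min\{J(P_\star+\Delta),1\}-q(\Delta)\big|\le c\|\Delta\|^3.
$$

Near zero this is (A2). Away from zero it holds because the left side is at most $1+q(\Delta)$. The mean of the right side is at most $c\bar E^{3/2}$. Finally, Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{\mathcal F^c}q(\Delta)]\le c\bar E\,\mathbb P(\mathcal F^c)^{1/2}$. These two bounds and part (a) prove (c). ∎

## A.5 Proof of Theorem 4

All limits are in probability. Since $\psi\to0$, each $K_0V_i$ tends to $P_0$. So the initial training cost is finite with probability tending to one.

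Write $K_\infty-K_\star=[\Delta_c\ \ \Delta_g]$, and let $\Pi_1$ be the first $n$ columns of $\Pi$. The estimates in A.4 give $T\to I/(m+1)$. With $Y_0=\psi G$, we also have

$$
Y_0\Pi_1\to0,\qquad Y_0\Pi Y_0^\top\to\sigma^2I. \tag{14}
$$

Indeed, $\mathbb E\|Y_0\Pi_1\|^2\le\psi^2kn$, while $G\Pi G^\top$ is a $k\times k$ Wishart matrix with $d\sim p$ degrees of freedom.

For the scaled orthogonal initialization, $Y_0Y_0^\top=\sigma^2I$. The squared norms of $Y_0V_i$, $Y_0\Pi_1$ and $Y_0(I-\Pi)$ then have mean $O(1/p)$, the last because $I-\Pi$ has rank at most $mn$. So (14) and the claim about the initial cost hold in this case too.

By (3) and (14),

$$
\Delta_c\to\frac{D}{m+1},\qquad \Delta_c\Delta_c^\top+\Delta_g\Delta_g^\top=(K_0-K_\star)\Pi(K_0-K_\star)^\top\to\frac{DD^\top}{m+1}+\sigma^2I.
$$

Thus $P_\star+\Delta_c\to\bar P$ and $\Delta_g\Delta_g^\top\to\Lambda$.

For $p\ge k+n$, let $Y$ be the first $k$ rows of $W$. Rotational invariance gives

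$$
C(K_\infty)=\mathbb E_Y\,J\big(P_\star+\Delta_c+(\Delta_g\Delta_g^\top)^{1/2}Y\big).
$$

The difference between this argument of $J$ and $\bar P+\Lambda^{1/2}Y$ tends to zero, uniformly over $\|Y\|_{\rm op}\le1$. We have $\mathbb E\|Y\|^2=kn/p\to0$. By (F2), however, the support of $Y$ is the whole ball $\{\|Y\|_{\rm op}\le1\}$.

In the first case, $J$ is Lipschitz on a convex neighborhood of the compact convex set $\mathcal B$, so the expectation tends to $J(\bar P)$. In the second case, with probability tending to one, a nonempty relatively open subset of the ball is mapped into $\{J=\infty\}$. The expectation is then infinite. ∎

## A.6 Proof of Proposition 1

The first layer enters the training cost only through $K^{(1)}Z$. Hence $K^{(1)}\Pi=\psi G\Pi$ throughout training. The rest of the trajectory is a function of the levels, the initial upper layers and $G(I-\Pi)$. Given the levels, $G\Pi$ is therefore independent of $\mathcal F$ and $F$.

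On $\mathcal F$, zero training cost gives $K(I-\Pi)=K_\star(I-\Pi)$. Thus

$$
K-K_\star=(-K_\star+\psi FG)\Pi.
$$

So (11) holds with $D=-P_\star$ and with $FG$ in place of $G$. The conditional computation in the proof of Theorem 3(a) now gives (5), since $\mathbb E[G^\top F^\top HFG]=\operatorname{tr}(F^\top HF)\,I$ for fixed $F$. ∎
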